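\documentclass[letterpaper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[letterpaper]{geometry}
\numberwithin{equation}{section}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cOS}{{\mathcal O}_{\mathcal S}}
\newcommand{\cl}{\textup{cl}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\sloppy

\title{A Complete Characterization of Reach Control on Simplices\\ by Continuous State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
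The Reach Control Problem (RCP) asks for a feedback under which all trajectories of an affine control system leave a simplex through one prescribed facet. We determine when it is solvable by continuous state feedback, for every dimension, every number of inputs and every convex input set. It is solvable if and only if some continuous feedback satisfies the invariance conditions and has no equilibrium in the simplex. It is then solvable by continuous piecewise affine feedback and by polynomial feedback. For unconstrained inputs, this means that two known necessary conditions, solvability of the invariance conditions and absence of the topological obstruction, are together sufficient. For rational data and polyhedral input sets, solvability can be decided and a feedback constructed in polynomial time. We also give a polynomial-time test for affine feedback, which is strictly weaker. In contrast, the topological obstruction taken without the invariance conditions is undecidable for systems with four inputs and unrestricted state dimension.
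\end{abstract}

\section{Introduction}
Reach control steers a piecewise affine or hybrid system through a triangulated state space, one simplex at a time. Its basic step is the Reach Control Problem (RCP), which originates in \cite{HabVan01,HabVan04} and took its present form in \cite{Habetal06,RosBro06}. A central question of the theory is to tell, from the data of the system, whether the RCP can be solved by continuous state feedback. This paper answers that question.

Let $\cS\subseteq\RR^n$ be an $n$-dimensional simplex with vertices $v_0,\ldots,v_n$. Let $\cF_j$ be the facet opposite $v_j$, and let $h_j$ be its outward normal. The \emph{exit facet} is $\cF_0$. The system is
\begin{equation}
\label{syst}
\dot x=Ax+Bu+a\,,\qquad u\in U\,,
\end{equation}
where $U\subseteq\RR^m$ is nonempty and convex. A \emph{continuous state feedback} is a continuous map $u:\RR^n\to\RR^m$ with $u(\cS)\subseteq U$. Its closed-loop field is $f(x)=Ax+Bu(x)+a$.

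\begin{problem}[RCP]
\label{rcp}
Is there a feedback such that, for every closed-loop trajectory $\phi$ with $\phi(0)\in\cS$, there are $T\geq0$ and $\varepsilon>0$ with
\begin{enumerate}[(i)]
\item $\phi(t)\in\cS$ for $t\in[0,T]$,
\item $\phi(T)\in\cF_0$,
\item $\phi(t)\notin\cS$ for $t\in(T,T+\varepsilon)$?
\end{enumerate}
\end{problem}

Two necessary conditions have guided the work on this problem. The first keeps trajectories from crossing the other facets. For $x\in\cS$, put
\begin{align*}
\cC(x)&=\{y\in\RR^n \mid h_j\cdot y\leq0\text{ for all }j\geq1\text{ with }x\in\cF_j\}\,,\\
\cY(x)&=\{Ax+Bu+a\mid u\in U\}\cap\cC(x)\,.
\end{align*}
A feedback satisfies the invariance conditions, or is \emph{admissible}, if $f(x)\in\cY(x)$ for all $x\in\cS$. The \emph{invariance conditions are solvable} if $\cY(v_i)\neq\emptyset$ for $i=0,\ldots,n$.

The second condition is that $f$ has no zero in $\cS$. Let $\cB$ be the image of $B$, let $\cO=\{x\mid Ax+a\in\cB\}$, and let $\cOS=\cO\cap\cS$. The zeros of $f$ in $\cS$ lie in $\cOS$, where $f$ takes values in $\cB$. One says that there is a \emph{topological obstruction} if the following problem has a negative answer.

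\begin{problem}
\label{top}
Is there a continuous map $f:\cOS\to\cB\setminus\{0\}$ with $f(x)\in\cC(x)$ for all $x\in\cOS$?
\end{problem}

An affine feedback solves the RCP exactly when it is admissible and has no equilibrium in $\cS$ \cite{Habetal06,RosBro06}. Finding one amounts to solving bilinear inequalities, and further criteria in terms of positive systems and graphs are given in \cite{OrnBro17b}. For $U=\RR^m$, Broucke \cite{Bro10} showed that continuous and affine feedback are equally powerful if $\cOS$ is a face of $\cS$. Discontinuous feedback is treated under the same assumption in \cite{BroGan14}. Without that assumption, Problem~\ref{top} was solved for one input in \cite{SemBro14} and for two inputs in \cite{OrnBro15b}, and it was characterized through extensions of maps into spheres in \cite{OrnBro17a}. Ornik and Broucke \cite{OrnBro15}, whose paper is our starting point, posed the version of Problem~\ref{top} in which $f$ is affine and treated it for $n=2,3$; see also \cite{MOB16}. These obstructions provide necessary conditions. The difficulty in passing to sufficient ones is that a nonlinear field without zeros may still have periodic orbits or other invariant sets.

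Our main result, Theorem~\ref{main}, shows that such sets can always be avoided: \emph{the RCP is solvable by continuous state feedback if and only if some admissible continuous feedback has no equilibrium in $\cS$}. No assumption is made on $n$, $m$ or $\cOS$. The theorem also gives a finite criterion and an explicit feedback. Both are computable in polynomial time for \emph{rational instances}, meaning that $A,B,a,v_0,\ldots,v_n$ are rational and $U$ is a polyhedron given by rational inequalities, possibly all of $\RR^m$.

Section~\ref{prel} collects facts about the sets $\cY(x)$ and about Metzler matrices. Section~\ref{aff} uses them to decide solvability by affine feedback, in polynomial time for rational instances. Section~\ref{cont} proves the main theorem and gives a four-dimensional system for which continuous feedback succeeds and affine feedback fails. Section~\ref{obs} returns to Problem~\ref{top}, with $U=\RR^m$. It is equivalent to the RCP when the invariance conditions are solvable, but it is undecidable in general.

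\section{Preliminaries}
\label{prel}
After an affine change of coordinates, $v_0=0$ and $v_1,\ldots,v_n$ is the standard basis of $\RR^n$. For $x\in\cS$, write $x_0=1-x_1-\cdots-x_n$ and $I(x)=\{i\in\{0,\ldots,n\}\mid x_i>0\}$. Then
$$\cC(x)=\{y\mid y_j\geq0\text{ for all }j\in\{1,\ldots,n\}\setminus I(x)\}\,.$$
Inequalities between vectors are componentwise. All our polynomial-time claims rest on the fact that systems of rational linear inequalities, strict or not, can be solved in polynomial time \cite{Sch86}.

\begin{lemma}[Convexity]
\label{conv}
If $x=\sum_k\theta_kx^k$ is a convex combination of points of $\cS$ and $y^k\in\cY(x^k)$, then $\sum_k\theta_ky^k\in\cY(x)$.
\end{lemma}
\begin{proof}
This velocity is produced at $x$ by the same convex combination of the inputs. If $x_j=0$ for some $j\geq1$, then $x^k_j=0$, and hence $y^k_j\geq0$, whenever $\theta_k>0$.
\end{proof}

Suppose that the invariance conditions are solvable. By Lemma~\ref{conv}, interpolation between the vertices gives an admissible affine feedback. We fix one and denote its closed-loop field by $\bar f$. The coordinates which are positive at $x$, or can be increased there, form the set
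$$I^+(x)=I(x)\cup\{j\geq1\mid y_j>0\text{ for some }y\in\cY(x)\}\,.$$
Every $y\in\cY(x)$ vanishes outside $I^+(x)$. By averaging, some $y\in\cY(x)$ is positive on all of $I^+(x)\setminus I(x)$.

\begin{lemma}
\label{mono}
Let the invariance conditions be solvable. If $I(x)\subseteq I(x')$, then $I^+(x)\subseteq I^+(x')$.
\end{lemma}
\begin{proof}
For small $t\in(0,1)$ we have $x'=tx+(1-t)x''$ with $x''\in\cS$. Let $j\in I^+(x)\setminus I(x')$. Then $x''_j=0$, and some $y\in\cY(x)$ has $y_j>0$. Thus the $j$th coordinate of $ty+(1-t)\bar f(x'')\in\cY(x')$ is positive.
\end{proof}

In particular, $I^+(x)$ depends only on $I=I(x)$, and we denote it by $I^+$. Call a nonempty set $I\subseteq\{0,\ldots,n\}$ \emph{closed} if $I^+=I$. The chain $I\subseteq I^+\subseteq I^{++}\subseteq\cdots$ stabilizes at a set $\cl(I)$. By Lemma~\ref{mono}, this is the smallest closed set containing $I$. We write
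$$R_i=\cl(\{i\})\,,\qquad i=0,\ldots,n\,.$$
Note that $0\in R_i$ only for $i=0$.

We next consider Metzler matrices whose columns are chosen independently. Such families of nonnegative matrices were studied in \cite{BloNes09}, and this sign pattern was used for the RCP in \cite{Bro10,OrnBro17b}. Let $L_1,\ldots,L_K\subseteq\RR^K$ be nonempty convex sets such that $z_l\geq0$ whenever $z\in L_k$ and $l\neq k$. Let $e_1,\ldots,e_K$ be the standard basis of $\RR^K$.

For $l\neq k$, draw an edge $k\to l$ if $z_l>0$ for some $z\in L_k$. A \emph{class} is a strongly connected component of this graph, and every node is considered reachable from itself. Call $z\in L_k$ \emph{full} if $z_l>0$ whenever $k\to l$. By convexity, full vectors are dense in $L_k$.

A class $J$ is \emph{expanding} if there are $r_k>0$ and $z^k\in L_k$, $k\in J$, such that $\sum_{k\in J}r_kz^k$ is positive on $J$. It is \emph{contracting} if such a sum can be made negative on $J$. In either case, the $z^k$ may be taken full. Let $G$ be the set of nodes from which an expanding class is reachable, and let $N$ be its complement. For $k\in N$, every vector of $L_k$ vanishes on $G$.

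If the vectors $z^k$, $k\in J$, are full, then $(z^k_l)_{l,k\in J}$ is an irreducible Metzler matrix. The Perron--Frobenius theorem gives $\lambda\in\RR$ and vectors $r,\xi\in\RR^K$, positive on $J$ and zero elsewhere, such that
\begin{equation}
\label{pf}
\sum_{k\in J}r_kz^k_l=\lambda r_l\quad(l\in J)\,,\qquad \xi\cdot z^k=\lambda\xi_k\quad(k\in J)\,.
\end{equation}
Thus $J$ is expanding if $\lambda>0$, and contracting if $\lambda<0$.

\begin{lemma}
\label{class}
Let $J$ be a class.
\begin{enumerate}[(a)]
\item Let $\eta\geq0$ be a nonzero vector supported in $J$. If, for each $k$ with $\eta_k>0$, some $z\in L_k$ has $\eta\cdot z>0$, then $J$ is expanding.
\item If $J$ is neither expanding nor contracting, then there is a vector $\xi$, positive on $J$ and zero elsewhere, such that $\xi\cdot z=0$ for all $k\in J$ and all $z\in L_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose full vectors $z^k$, $k\in J$, with $\eta\cdot z^k>0$ whenever $\eta_k>0$. If $\eta_k=0$, then $\eta\cdot z^k\geq0$ automatically. By \eqref{pf}, $\lambda\,\eta\cdot r=\sum_kr_k\,\eta\cdot z^k>0$, so $\lambda>0$.

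(b) Choose any full vectors $z^k$. Then $\lambda=0$ in \eqref{pf}, so $\xi\cdot z^k=0$ for $k\in J$. Suppose that $\xi\cdot z\neq0$ for some $k\in J$ and $z\in L_k$. Replace $z^k$ by the full vector $(z^k+z)/2$, and let $\lambda',r'$ be the new data in \eqref{pf}. Then $\lambda'\,\xi\cdot r'=\frac12r'_k\,\xi\cdot z\neq0$. Hence $\lambda'\neq0$, a contradiction.
\end{proof}

\begin{lemma}
\label{weights}
Suppose that every class in $N$ is contracting. Then there are $z^k\in L_k$, $k=1,\ldots,K$, and vectors $w,w'\geq0$ with supports $G$ and $N$, respectively, such that
$$w\cdot z^k>0\quad(k\in G)\,,\qquad w\cdot z^k=0\ \text{ and }\ w'\cdot z^k<0\quad(k\in N)\,.$$
If the $L_k$ are given as projections of rational polyhedra, then $G$ can be found, the hypothesis tested, and these vectors computed in polynomial time.
\end{lemma}
\begin{proof}
Choose full vectors $z^k$ which realize the definition of expansion on every expanding class, and that of contraction on every class in $N$. For such a class $J$, let $\xi^J$ be the vector $\xi$ in \eqref{pf}. Taking the inner product of $\xi^J$ with the sum in the definition shows that $\lambda>0$ in the first case and $\lambda<0$ in the second.

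Start with $w=\sum\xi^J$, summed over the expanding classes. Then $w\cdot z^k>0$ for all $k$ in the support of $w$. If this support is not yet $G$, some $k\in G$ outside it has an edge into it. Since $z^k$ is full, $w\cdot z^k>0$. Replacing $w$ by $w+\varepsilon e_k$, with $\varepsilon>0$ small, enlarges the support and preserves these strict inequalities. We repeat until the support is $G$. For $k\in N$ we have $w\cdot z^k=0$, as $z^k$ vanishes on $G$.

List the classes in $N$ as $J_1,\ldots,J_q$, so that no edge leads from a class to a later one. Then $\xi^{J_t}\cdot z^k$ is negative for $k\in J_t$ and zero for $k$ in earlier classes. So $w'=\sum_t\mu_t\xi^{J_t}$ works if each $\mu_t>0$ is sufficiently large compared with $\mu_1,\ldots,\mu_{t-1}$.

Finally, let $L_k=\{z\mid D_kz+D'_kv\leq d_k\text{ for some }v\}$. Each edge is detected by one linear system. The definitions of expansion and contraction, including fullness, are linear systems in the unknowns $(r_k,r_kz^k,r_kv^k)$. Once the $z^k$ are fixed, the conditions on $w$ and $w'$ are linear as well.
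\end{proof}

\section{Affine Case}
\label{aff}
By \cite{Habetal06,RosBro06}, the RCP is solvable by affine feedback if and only if there are $y^i\in\cY(v_i)$ and $\psi\in\RR^n$ such that
\begin{equation}
\label{flow}
\psi\cdot y^i>0\,,\qquad i=0,\ldots,n\,.
\end{equation}
To solve these bilinear inequalities, we apply Section~\ref{prel} with $K=n$ and $L_i=\cY(v_i)$, $i=1,\ldots,n$.

\begin{theorem}
\label{affine}
The RCP is solvable by affine feedback if and only if the invariance conditions are solvable, every class in $N$ is contracting, and some $y^0\in\cY(v_0)$ has a positive coordinate in $G$. For rational instances, this can be decided, and a solution computed if one exists, in polynomial time.
\end{theorem}
\begin{proof}
Suppose that the conditions hold, and take the vectors of Lemma~\ref{weights}. Since $y^0\geq0$, we have $w\cdot y^0>0$. So \eqref{flow} holds with $y^i=z^i$ for $i\geq1$ and $\psi=w-\varepsilon w'$, where $\varepsilon>0$ is small. The same lemma gives the complexity claim.

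Conversely, suppose that \eqref{flow} holds. We may take $y^1,\ldots,y^n$ to be full. We claim that $\psi_i>0$ implies $i\in G$. Among the classes which are reachable from $i$ and on which $\psi$ has a positive entry, choose a class $J$ from which no other such class is reachable. Let $\eta_l=\max(\psi_l,0)$ for $l\in J$, and $\eta_l=0$ otherwise. If $\eta_k>0$, then $\eta_k=\psi_k$, and $\eta_l\geq\psi_l$ whenever $k\to l$. Hence $\eta\cdot y^k\geq\psi\cdot y^k>0$. By Lemma~\ref{class}(a), $J$ is expanding, which proves the claim.

As $y^0\geq0$ and $\psi\cdot y^0>0$, the vector $y^0$ has a positive coordinate in $G$. If a class $J\subseteq N$ were not contracting, then \eqref{pf} would hold for the $y^k$, $k\in J$, with $\lambda=0$. The vector $\sum_{k\in J}r_ky^k$ would be nonnegative and supported in $N$, where $\psi\leq0$. This contradicts \eqref{flow}.
\end{proof}

\section{Continuous Case}
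\label{cont}
A continuous feedback may use velocities on a face which are not convex combinations of admissible velocities at its vertices. We therefore pass from vertices to faces. A nonempty set $E\subseteq\{1,\ldots,n\}$ is a \emph{growth set} if there are a point $x\in\cF_0$ with $I(x)=E$ and a velocity $y\in\cY(x)$ such that $y_j>0$ for all $j\in E$. It is a \emph{decay set} if the same holds with $y_j<0$ for all $j\in E$. In both cases we call $x$ a \emph{witness}. Our criterion is the following.

\begin{itemize}
\item[(R)] The invariance conditions are solvable, $R_0$ contains a growth set, and each of $R_1,\ldots,R_n$ contains a growth set or is itself a decay set.
\end{itemize}

\subsection{Necessity}
As in \cite{Bro10,OrnBro15}, necessity comes from a fixed point argument. Here it is applied on the faces given by the sets $R_i$.

\begin{lemma}
\label{nec}
If some admissible continuous feedback has no equilibrium in $\cS$, then \textup{(R)} holds.
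\end{lemma}
\begin{proof}
The invariance conditions are clearly solvable. Let $f=(f_1,\ldots,f_n)$ be the closed-loop field, and put $f_0=0$. Fix $R=R_i$. Using barycentric coordinates, identify the face $\{x\in\cS\mid I(x)\subseteq R\}$ with the standard simplex in $\RR^R$, and let $\pi$ be the nearest-point projection onto that simplex. By Brouwer's theorem, $x\mapsto\pi\big(x+(f_j(x))_{j\in R}\big)$ has a fixed point $x$. This point maximizes $x'\mapsto\sum_{j\in R}f_j(x)x'_j$ over the simplex. Hence, with $\nu=\max_{j\in R}f_j(x)$,
$$f_j(x)=\nu\quad(j\in I(x))\,,\qquad 0\leq f_j(x)\leq\nu\quad(j\in R\setminus I(x))\,,$$
where the lower bound comes from admissibility. Also, $f_j(x)=0$ for $j\notin R$, because $I^+(x)\subseteq R$.

If $\nu=0$, then $f(x)=0$, which is excluded. If $\nu>0$, then $0\notin I(x)$, and $I(x)\subseteq R$ is a growth set. If $\nu<0$, then $0\notin R$ and $I(x)=R$. In that case $i\neq0$, and $R$ is a decay set.
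\end{proof}

\subsection{Sufficiency}
Throughout this subsection we assume (R). We first treat the witnesses as additional vertices, so that Lemma~\ref{weights} applies in a space of higher dimension. We then project the resulting dynamics to $\cS$ and construct a function which increases along them.

\subsubsection{Additional vertices}
For each $i=0,\ldots,n$, choose a witness of a growth set in $R_i$ if there is one, and a witness of the decay set $R_i$ otherwise. Form a list $p_1,\ldots,p_K$ of points of $\cF_0$ as follows. It starts with $p_i=v_i$, $i=1,\ldots,n$, and continues with the $n+1$ witnesses. For each of these $2n+1$ points $p$, it also contains the barycenters of the faces whose index sets are the distinct members of the chain $I(p)^+,I(p)^{++},\ldots$ other than $I(p)$. Thus $K\leq n(2n+1)$, and the family of sets $I(p_k)$ is stable under $I\mapsto I^+$.

Let $P$ be the $n\times K$ matrix with columns $p_k$. For $y\in\RR^n$, let $\iota y\in\RR^K$ be $y$ followed by zeros, so that $P\iota y=y$. Define
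$$L_k=\{z\in\RR^K\mid z_l\geq0\text{ for }l\neq k\,,\ Pz\in\cY(p_k)\}\,.$$
This way of representing velocities by a Metzler matrix is familiar from polyhedral invariant sets \cite{Bla99}. The sets $L_k$ are convex. They are nonempty, since
\begin{equation}
\label{lift}
\iota(y+\kappa p_k)-\kappa e_k\in L_k\qquad\text{whenever }y\in\cY(p_k),\ \kappa\in\RR,\ y+\kappa p_k\geq0\,,
\end{equation}
and the last inequality holds for all large $\kappa$. In the rest of this subsection, the classes and the sets $G,N$ refer to these $L_k$.

\begin{lemma}
\label{reach}
Node $l$ is reachable from node $k$ if and only if $I(p_l)\subseteq\cl(I(p_k))$.
\end{lemma}
\begin{proof}
By Lemma~\ref{mono} and the stability of the family $\{I(p_k)\}$, it is enough to show, for $l\neq k$, that $k\to l$ if and only if $I(p_l)\subseteq I(p_k)^+$.

Let $z\in L_k$ have $z_l>0$. For $j\in I(p_l)\setminus I(p_k)$ we have $(Pz)_j\geq z_l(p_l)_j>0$, so $j\in I(p_k)^+$. Conversely, let $I(p_l)\subseteq I(p_k)^+$. Choose $y\in\cY(p_k)$ and $\kappa$ so that $y+\kappa p_k$ is nonnegative, and positive on $I(p_k)^+$. For small $\varepsilon>0$ we have $y+\kappa p_k-\varepsilon p_l\geq0$. Then $\iota(y+\kappa p_k-\varepsilon p_l)+\varepsilon e_l-\kappa e_k$ lies in $L_k$ and has a positive $l$th coordinate.
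\end{proof}

The next lemma is the key step. It shows that a single witness of decay controls a whole class.

\begin{lemma}
\label{key}
If $p_k$ is a witness of a growth set, then $k\in G$. Every class in $N$ is contracting.
\end{lemma}
\begin{proof}
Let $p_k$ be a witness of a growth set, with velocity $y$. Then $y\geq\rho p_k$ for some $\rho>0$. With $\kappa=-\rho$, \eqref{lift} gives $z\in L_k$ with $z_k>0$. By Lemma~\ref{class}(a) with $\eta=e_k$, the class of $k$ is expanding.

Now suppose that a class $J\subseteq N$ is not contracting. It is not expanding either. Take $\xi$ from Lemma~\ref{class}(b), and let $\bar\xi\in\RR^n$ consist of its first $n$ coordinates. For $k\in J$ and $y\in\cY(p_k)$, \eqref{lift} gives $\bar\xi\cdot y+\kappa(\bar\xi\cdot p_k-\xi_k)=0$ for all large $\kappa$. Therefore
\begin{equation}
\label{conserved}
\bar\xi\cdot p_k=\xi_k>0\,,\qquad\bar\xi\cdot y=0\qquad(k\in J,\ y\in\cY(p_k))\,.
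\end{equation}
In particular $\bar\xi\neq0$, so $J$ contains some $i\leq n$. By Lemma~\ref{reach}, the support $J\cap\{1,\ldots,n\}$ of $\bar\xi$ is contained in $R_i$.

Let $p_k$ be the witness chosen for $R_i$. By Lemma~\ref{reach}, $k$ is reachable from $i$, so $k\in N$. Hence $p_k$ is not a witness of a growth set, and it is a witness of the decay set $R_i$. Since $i\in R_i=I(p_k)$, node $i$ is also reachable from $k$, so $k\in J$. Some $y\in\cY(p_k)$ is negative on $R_i$. Then $\bar\xi\cdot y<0$, contradicting \eqref{conserved}.
\end{proof}

We may now fix $z^k$, $w$ and $w'$ as in Lemma~\ref{weights}. Choose $\rho>0$ such that
\begin{equation}
\label{rho}
w\cdot z^k\geq\rho w_k\quad(k=1,\ldots,K)\,,\qquad -w'\cdot z^k\geq\rho\quad(k\in N)\,.
\end{equation}

\subsubsection{The feedback}
For $x\geq0$, consider $\Pi(x)=\{\alpha\in\RR^K\mid\alpha\geq0,\ P\alpha=x\}$. This set contains $\iota x$, and it is a polytope because its points satisfy $\sum_k\alpha_k=x_1+\cdots+x_n$. Let $\alpha(x)$ be the unique point of $\Pi(x)$ which maximizes
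$$(w\cdot\alpha,\ -w'\cdot\alpha,\ \alpha_1,\ \ldots,\ \alpha_K)$$
in the lexicographic order.

\begin{lemma}
\label{alpha}
The map $x\mapsto\alpha(x)$ is continuous and piecewise linear.
\end{lemma}
\begin{proof}
Let $\sigma$ be the support of some $\alpha(x)$, and let $\alpha'\geq0$ be supported in $\sigma$. Then $\alpha'=\alpha(P\alpha')$, for otherwise $\alpha(x)+\varepsilon(\alpha(P\alpha')-\alpha')$ would be a better point of $\Pi(x)$ for small $\varepsilon>0$. So the $p_k$, $k\in\sigma$, are linearly independent, and $\alpha(\cdot)$ is linear on the closed cone which they generate. Finitely many such cones cover the nonnegative orthant.
\end{proof}

We need one more field, whose purpose is to carry states from $v_0$ towards a growth set. Enumerate $R_0$ as $j_0=0,j_1,\ldots,j_d$ so that, with $I_s=\{j_0,\ldots,j_s\}$, we have $j_{s+1}\in I_s^+$. This is possible because no proper subset of $R_0$ containing $0$ is closed. By (R), $d\geq1$. For $s<d$, let $q_s$ be the barycenter of the face with index set $I_s$, and choose $y^s\in\cY(q_s)$ whose coordinate $j_{s+1}$ is positive. For $x\in\cS$, put
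$$\beta_s(x)=\min_{i\in I_s}x_i\,,\qquad g^s(x)=\bar f(x)+\beta_s(x)\big(y^s-\bar f(q_s)\big)\,,\qquad g=\frac1d\sum_{s=0}^{d-1}g^s\,.$$
With $\beta=\beta_s(x)$, we can write $x=\beta q_s+(1-\beta)x'$ for some $x'\in\cS$. Then
\begin{equation}
\label{gs}
g^s(x)=\beta y^s+(1-\beta)\bar f(x')\in\cY(x)\,.
\end{equation}
Hence $g(x)\in\cY(x)$. Let $c_1$ be a Lipschitz constant of $g$ on $\cS$. Comparing $g_j(x)$ with $g_j(x-x_jv_j)\geq0$ shows that $g(x)+c_1x\geq0$. Let $c_2$ be an upper bound for $w'\cdot\iota(g(x)+c_1x)$ on $\cS$. Fix $\theta\in(0,1)$ with $(1-\theta)\rho>\theta\max(c_1,c_2)$, and define
\begin{equation}
\label{feedback}
f(x)=(1-\theta)\Big(\sum_{k=1}^K\alpha_k(x)Pz^k+x_0\bar f(v_0)\Big)+\theta g(x)\,.
\end{equation}
Since $x=\sum_k\alpha_k(x)p_k+x_0v_0$ is a convex combination, Lemma~\ref{conv} gives $f(x)\in\cY(x)$. Replacing each velocity in the formulas for $g$ and $f$ by the input which produces it, we obtain a continuous piecewise affine map $u:\cS\to U$ with closed-loop field $f$. We extend it to $\RR^n$ by composing with the nearest-point projection onto $\cS$, which is also continuous and piecewise affine.

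\subsubsection{A flow function}
By a \emph{concave piecewise affine function} we mean a minimum $\Phi$ of finitely many affine functions $\ell$ on $\RR^n$. Its one-sided derivative along a continuous field $f$ is
\begin{equation}
\label{der}
\dot\Phi(x)=\min\{\nabla\ell\cdot f(x)\mid\ell(x)=\Phi(x)\}\,.
\end{equation}
This derivative is lower semicontinuous in $x$ and additive in $\Phi$. We call $\Phi$ a \emph{flow function} if $\dot\Phi>0$ on $\cS$. Flow functions generalize \eqref{flow} and, with the opposite sign convention, were studied in \cite{HelBro15}.

\begin{lemma}
\label{flowfn}
The field \eqref{feedback} has a concave piecewise affine flow function.
\end{lemma}
\begin{proof}
For $x\geq0$, define
$$V(x)=\max_{\alpha\in\Pi(x)}w\cdot\alpha\ \geq0\,,\qquad W(x)=\max_{\alpha\in\Pi(x)}(-w'\cdot\alpha)\,.$$
By linear programming duality, each is the restriction of a minimum of finitely many linear functions. We have $V(x)=w\cdot\alpha(x)$. If $V(x)=0$, then every point of $\Pi(x)$ is supported in $N$, and $W(x)=-w'\cdot\alpha(x)$. We first verify four properties at points $x\in\cS$.
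\begin{itemize}
\item[(P1)] $\dot V(x)\geq0$, and $\dot V(x)>0$ if $V(x)>0$.
\item[(P2)] $\dot W(x)>0$ if $V(x)=0$ and $x\in\cF_0$.
\item[(P3)] $f_{j_{s+1}}(x)>0$ if $s<d$, $I(x)\supseteq I_s$ and $x_{j_{s+1}}=0$.
\item[(P4)] $V(x)>0$ if $I(x)\supseteq R_0$.
\end{itemize}

Write $\alpha=\alpha(x)$ and
$$\zeta=(1-\theta)\Big(\sum_k\alpha_kz^k+x_0\,\iota\bar f(v_0)\Big)+\theta\Big(\iota(g(x)+c_1x)-c_1\alpha\Big)\,.$$
Then $P\zeta=f(x)$. Since $\bar f(v_0)\geq0$ and $g(x)+c_1x\geq0$, we have $\zeta_l\geq0$ whenever $\alpha_l=0$. So $\alpha+t\zeta\in\Pi(x+tf(x))$ for small $t>0$. By \eqref{rho},
$$\dot V(x)\geq w\cdot\zeta\geq\big((1-\theta)\rho-\theta c_1\big)V(x)\,,$$
which proves (P1). If $V(x)=0$ and $x\in\cF_0$, then $x_0=0$, $\alpha$ is supported in $N$, and $\sum_k\alpha_k=1$. Hence
$$\dot W(x)\geq-w'\cdot\zeta\geq(1-\theta)\rho-\theta c_2>0\,,$$
which proves (P2).

In the situation of (P3), \eqref{gs} shows that coordinate $j_{s+1}$ of $g^s(x)$ is positive. The vector $f(x)$ is a convex combination of vectors of $\cC(x)$ in which $g^s(x)$ has positive weight, so (P3) follows. For (P4), let $p_k$ be the witness chosen for $R_0$. Then $k\in G$ by Lemma~\ref{key}, and $x\geq\varepsilon p_k$ for some $\varepsilon>0$. The point $\varepsilon e_k+\iota(x-\varepsilon p_k)$ of $\Pi(x)$ gives $V(x)\geq\varepsilon w_k>0$.

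We will use the following observation twice. Let $\chi_1,\chi_2$ be lower semicontinuous on a compact set, with $\chi_2\geq0$ everywhere and $\chi_2>0$ wherever $\chi_1\leq0$. Then $\chi_1+M\chi_2>0$ for large $M$. Indeed, the open sets $\{\chi_1+M\chi_2>0\}$ increase with $M$ and cover the compact set.

Let $\cS'=\{x\in\cS\mid V(x)=0\}$. We construct concave piecewise affine functions $\Phi_0,\ldots,\Phi_d$ such that
$$I(x)\supseteq I_s\quad\text{for all }x\in Z_s:=\{x\in\cS'\mid\dot\Phi_s(x)\leq0\}\,.$$
By (P2), we can take $\Phi_0=W$. Given $\Phi_s$, let $j=j_{s+1}$. On $\cS'\cap\cF_j$ we have $f_j\geq0$, and by (P3) the inequality is strict at points of $Z_s$. So there is $M>0$ with $\dot\Phi_s+Mf_j>0$ on $\cS'\cap\cF_j$. By lower semicontinuity and compactness, this inequality holds on $\cS'\cap\{x_j\leq\kappa\}$ for some $\kappa>0$. Put
$$\Phi_{s+1}(x)=\Phi_s(x)+M\min(x_j,\kappa)\,.$$
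Its derivative is $\dot\Phi_s+Mf_j$ where $x_j<\kappa$, it is $\dot\Phi_s$ where $x_j>\kappa$, and it is the smaller of the two where $x_j=\kappa$. Thus $Z_{s+1}\subseteq Z_s\cap\{x_j\geq\kappa\}$, which completes the induction.

By (P4), $Z_d$ is empty. So $\dot\Phi_d>0$ wherever $V=0$. By (P1) and the observation, $\Phi_d+MV$ is a flow function for large $M$.
\end{proof}

\subsection{The characterization}
To conclude, we must check that trajectories leave $\cS$ in the precise sense of Problem~\ref{rcp}. The role of condition (iii) is discussed in \cite{OrnBro18}.

\begin{lemma}
\label{exit}
Let an admissible feedback be polynomial, or continuous and piecewise affine. If its closed-loop field has a concave piecewise affine flow function $\Phi$, then it solves the RCP.
\end{lemma}
\begin{proof}
By lower semicontinuity, $\dot\Phi\geq\delta>0$ on $\cS$. Let $\phi$ be a trajectory starting in $\cS$. While $\phi$ remains in $\cS$, the right derivative of $\Phi\circ\phi$ is at least $\delta$. Hence $T=\sup\{t\mid\phi([0,t])\subseteq\cS\}$ is finite, and (i) holds.

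If $\phi(T)\notin\cF_0$, then $f$ belongs to the tangent cone of $\cS$ at all points of $\cS$ near $\phi(T)$. Since $f$ is locally Lipschitz, Nagumo's theorem (see \cite{Bla99}) keeps $\phi$ in $\cS$ beyond $T$. This contradiction proves (ii).

Finally, $\phi$ is analytic on some interval $[T,T+\varepsilon]$. For polynomial fields this is classical. A trajectory of a continuous piecewise affine field follows a single affine piece on such an interval \cite{ThuCam11}. After decreasing $\varepsilon$, each barycentric coordinate of $\phi$ is identically zero or has a constant strict sign on $(T,T+\varepsilon)$. By the definition of $T$, one of them is negative. This proves (iii).
\end{proof}

We can now state the main result.

\begin{theorem}
\label{main}
Let $\cS$ be a simplex with exit facet $\cF_0$, and let $U$ be nonempty and convex. The following statements about system \eqref{syst} are equivalent.
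\begin{enumerate}[(a)]
\item The RCP is solvable by continuous state feedback.
\item Some admissible continuous feedback has no equilibrium in $\cS$.
\item Condition \textup{(R)} holds.
\item The RCP is solvable by a continuous piecewise affine feedback with a concave piecewise affine flow function.
\item The RCP is solvable by a polynomial feedback with such a flow function.
\end{enumerate}
For rational instances, these statements can be decided in polynomial time. When they hold, one can compute in polynomial time a description of a feedback as in \textup{(d)}, from which its value at any rational point of $\cS$ is obtained in polynomial time.
\end{theorem}
\begin{proof}
Suppose that a continuous feedback solves the RCP. It has no equilibrium in $\cS$, because a constant trajectory violates (iii). It is also admissible, as observed in \cite{HabVan04}. Indeed, for $j\geq1$, a trajectory starting in $\cF_j\setminus\cF_0$ stays in $\cS$ for a positive time. So $f_j\geq0$ there, and by continuity on all of $\cF_j$. Thus (a) implies (b). Lemma~\ref{nec} shows that (b) implies (c). Lemmas~\ref{flowfn} and \ref{exit} show that (c) implies (d). Clearly (e) implies (a).

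Let $u$ and $\Phi$ be as in (d). Consider the Bernstein polynomials
$$u^D(x)=\sum_{k_0+\cdots+k_n=D}\frac{D!}{k_0!\cdots k_n!}\,x_0^{k_0}\cdots x_n^{k_n}\ u\Big(\frac1D\sum_{i=0}^nk_iv_i\Big)\,.$$
For $x\in\cS$, the weights in this sum express $x$ as a convex combination of the points at which $u$ is evaluated. So $u^D(\cS)\subseteq U$, and $u^D$ is admissible by Lemma~\ref{conv}. Moreover, $u^D\to u$ uniformly on $\cS$. Since $\dot\Phi$ has a positive lower bound, \eqref{der} shows that $\Phi$ remains a flow function for large $D$. By Lemma~\ref{exit}, (e) holds.

Now consider a rational instance. Each of the following is a linear feasibility problem: whether $\cY(v_i)\neq\emptyset$, whether $j\in I^+$, and whether a given set is a decay set. In particular, the sets $R_i$ can be computed in polynomial time. To search for a growth set in $R_i$, start with $E=R_i\setminus\{0\}$. Delete an index $j$ from $E$ whenever the linear system
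$$x\in\cS\,,\quad I(x)\subseteq E\,,\quad u\in U\,,\quad y=Ax+Bu+a\geq0\,,\quad x_j>0\,,\quad y_j>0$$
has no solution, and repeat as long as possible. No element of a growth set contained in $R_i$ is ever deleted. If the process stops with $E\neq\emptyset$, averaging one solution for each $j\in E$ gives a witness that $E$ is a growth set. Thus (R) is decided, and the witnesses are found, by solving $O(n^3)$ linear systems.

Since $K\leq n(2n+1)$, Lemma~\ref{weights} gives $z^k,w,w'$ in polynomial time. The field $\bar f$, the vectors $y^s$ and all required inputs are found from further linear systems. Rational values of $\rho,c_1,c_2,\theta$ of polynomial size are read off from these data. Evaluating \eqref{feedback} at $x$ then requires only $\alpha(x)$. It is found by $K+2$ successive linear programs, whose optimal values have polynomial size because they are attained at vertices of $\Pi(x)$.
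\end{proof}

Note that the feedback in (b) is used only to establish (R). The theorem does not claim that this feedback itself solves the RCP. The next example shows that the feedback in (d) cannot always be taken affine, so the equivalence proved in \cite{Bro10} does not extend to general $\cOS$.

\begin{example}
\label{example}
Let $n=4$ and $U=\RR$. With $x_0=1-x_1-x_2-x_3-x_4$, consider
$$\dot x_1=x_0-x_1+u\,,\quad\dot x_2=3x_1-x_2-u\,,\quad\dot x_3=x_4-x_3-u\,,\quad\dot x_4=3x_1-x_4\,.$$
The feedback $u=0$ is admissible, and
\begin{align*}
\cY(v_1)&=\{(u-1,3-u,-u,3)\mid u\leq0\}\,,&\cY(v_2)&=\{(0,-1,0,0)\}\,,\\
\cY(v_3)&=\{(0,0,-1,0)\}\,,&\cY(v_4)&=\{(0,0,1,-1)\}\,.
\end{align*}
The graph of Section~\ref{aff} has no cycles, and $y_i<0$ for all $y\in\cY(v_i)$, $i\geq1$. So no class is expanding, and by Theorem~\ref{affine} no affine feedback solves the RCP.

On the other hand, $R_0=\{0,\ldots,4\}$, $R_1=\{1,\ldots,4\}$, $R_2=\{2\}$, $R_3=\{3\}$ and $R_4=\{3,4\}$. At $x=\frac19(2,1,1,5)$, the input $u=\frac13$ gives the velocity $\frac19(1,2,1,1)$. Hence $\{1,\ldots,4\}$ is a growth set. With $u=0$, the points $v_2$, $v_3$ and $\frac13(0,0,2,1)$ witness that $R_2$, $R_3$ and $R_4$ are decay sets. By Theorem~\ref{main}, a polynomial feedback solves the RCP.
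\end{example}

\section{Topological Obstruction}
\label{obs}
In this section $U=\RR^m$. We first express Theorem~\ref{main} in terms of Problem~\ref{top}, whose answer is understood to be affirmative if $\cOS$ is empty.

\begin{corollary}
\label{only}
Let $U=\RR^m$. The RCP is solvable by continuous state feedback if and only if the invariance conditions are solvable and the answer to Problem~\ref{top} is affirmative. In particular, Problem~\ref{top} is decidable in polynomial time for rational instances whose invariance conditions are solvable.
\end{corollary}
\begin{proof}
For $x\in\cOS$ we have $\cY(x)=\cB\cap\cC(x)$. So necessity follows from Theorem~\ref{main}(b).

Conversely, let the invariance conditions be solvable. The sets $\cY(x)$ are nonempty, closed and convex, and we claim that $\cY$ is lower semicontinuous. Let $x^k\to x$ in $\cS$, and let $y\in\cY(x)$. Put $t_k=\min_{i\in I(x)}x^k_i/x_i$. Then $t_k\in[0,1]$, $t_k\to1$, and $x^k=t_kx+(1-t_k)\tilde x^k$ for some $\tilde x^k\in\cS$. The vectors $t_ky+(1-t_k)\bar f(\tilde x^k)\in\cY(x^k)$ converge to $y$, which proves the claim.

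By Michael's theorem \cite{Mic56}, a continuous selection of such a set-valued map on a closed subset of $\cS$ extends to a continuous selection on $\cS$. Let $f$ be an extension of the map from Problem~\ref{top}. It has no zeros, since $0\notin\cY(x)$ for $x\notin\cOS$. It is produced on $\cS$ by $u(x)=B^\dagger(f(x)-Ax-a)$, where $B^\dagger$ is the pseudoinverse, and $u$ extends continuously to $\RR^n$. Hence Theorem~\ref{main}(b) holds.
\end{proof}

The analogous statement for affine feedback and the affine obstruction of \cite{OrnBro15} is false. In Example~\ref{example}, $\cOS$ is the segment from $\frac13(0,1,1,0)$ to $\frac18(1,2,2,3)$, and the constant map $f=(1,-1,-1,0)$ solves Problem~\ref{top}.

We close by showing that the hypothesis in the last sentence of Corollary~\ref{only} is essential. The explicit tests known for one and two inputs have no algorithmic counterpart for four.

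\begin{theorem}
\label{undec}
No algorithm decides Problem~\ref{top} for all rational instances with $U=\RR^4$, when $n$ is part of the input.
\end{theorem}
\begin{proof}
By \cite[Theorem 1.1(a)]{CKMVW14}, the following problem is undecidable: given finite simplicial complexes $X'\subseteq X$ and a simplicial map $\gamma$ from $X'$ to a fixed triangulation of the $2$-sphere, does $\gamma$ extend continuously to $|X|$? By Steinitz's theorem, we may realize this triangulation as the boundary of a rational simplicial polytope in $\RR^3$ with the origin in its interior. The question is then whether $\gamma$ extends to a map $|X|\to\RR^3\setminus\{0\}$. We may assume that $X'$ is nonempty and, after adding isolated vertices, that $X$ has vertex set $\{1,\ldots,d\}$ with $d\geq5$. Realize $X$ as a subcomplex of $\Delta=\{s\in\RR^d\mid s\geq0,\ \sum_is_i=\frac12\}$.

For $\sigma\in X'$, let $C_\sigma\subseteq\RR^3\times\{0\}\subseteq\RR^4$ be the cone generated by $\gamma(\sigma)$. This cone is pointed. For $\sigma\in X\setminus X'$, let $C_\sigma=\RR^3\times\{0\}$. Then $C_\tau\subseteq C_\sigma$ whenever $\tau\subseteq\sigma$. Write $C_\sigma=\{u\mid c_{\sigma,t}\cdot u\geq0\text{ for all }t\}$, with finitely many rational vectors $c_{\sigma,t}$.

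Let the state $x\in\RR^n$ consist of $s_1,\ldots,s_d$ and one coordinate $x_{\sigma,t}$ for each pair $(\sigma,t)$, and let $\cS$ be the standard simplex of Section~\ref{prel}. Define
$$Bu=\big(0,(c_{\sigma,t}\cdot u)_{\sigma,t}\big)\,,\qquad \cO=\Big\{x\ \Big|\ \sum_is_i=\frac12\,,\ \ x_{\sigma,t}=\frac1n\sum_{i\notin\sigma}s_i\ \text{ for all }\sigma,t\Big\}\,.$$
The map $B$ is injective, because some $C_\sigma$ is pointed. The codimension of $\cO$ is $n-d+1\leq n-4$. We can therefore compute a rational affine map $x\mapsto Ax+a$ which takes values in a complement of $\cB$ and vanishes exactly on $\cO$. Then $\cO=\{x\mid Ax+a\in\cB\}$, as required, and $x\mapsto s$ identifies $\cOS$ with $\Delta$.

If $s\in\Delta$ has support $\tau$, then $x_{\sigma,t}=0$ exactly when $\tau\subseteq\sigma$. So the condition $Bu\in\cC(x)$ means $u\in C_\tau$ if $\tau\in X$, and is vacuous otherwise. Problem~\ref{top} thus asks for a continuous map $u:\Delta\to\RR^4\setminus\{0\}$ which sends each simplex $\tau$ of $X$ into $C_\tau$.

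Such a map sends $|X|$ into $(\RR^3\setminus\{0\})\times\{0\}$. Its restriction to $|X'|$ is homotopic to $\gamma$ along straight lines, since $C_\tau\setminus\{0\}$ is convex for $\tau\in X'$. By the homotopy extension property, $\gamma$ extends to $|X|$. Conversely, suppose that $\gamma$ extends to a map $|X|\to\RR^3\setminus\{0\}$. Extend it further to $\tilde\gamma:\Delta\to\RR^3$ by Tietze's theorem. Then $u(s)=(\tilde\gamma(s),\operatorname{dist}(s,|X|))$ has the required properties. An algorithm for Problem~\ref{top} would therefore decide the extension problem.
\end{proof}

\end{document}
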